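# Quantized Federated Learning with Signed Rounding: The Pareto Boundary Between Precision and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantized federated learning (FL) saves energy by computing gradients at $n$-bit weights while a full-precision copy accumulates the updates. Existing designs choose $n$ from a convergence bound for stochastic rounding, which asks for about $\frac12\log_2(d/\epsilon)$ bits to train $d$ weights to accuracy $\epsilon$. However, a bound for one rounding rule does not show what a lower precision must cost. In this paper, the least number of stochastic gradients needed by any algorithm at precision $n$ is determined for regularized logistic regression. With $\ell=\ln(1/\epsilon)$, this number is
$$\epsilon^{-1}\exp\Big(\Theta\big(2^{-n}\ell\sqrt{\min\{d,\ell\}}\big)+O(1)\Big)$$
when $2^n$ exceeds a large multiple of $\ell$, and it is infinite when $2^n$ is below a small multiple of $\ell$. The upper bound is attained by federated averaging with a *signed* rounding rule, which uses one gradient per local iteration and multiplies it by a possibly negative scalar. The convergence analysis also covers softmax classifiers, non-iid data, partial participation, and quantized transmission. The lower bound holds for all adaptive algorithms that access the loss through stochastic gradients. In particular, the precision needed to keep the full-precision rate grows by half a bit per doubling of the model until $d\approx\ln(1/\epsilon)$, and then stops growing.

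## I. Introduction

Federated learning (FL) places the cost of training on devices with little energy. One way to lower this cost is to compute each gradient at weights rounded to $n$ bits, while the updates are accumulated in full precision. A smaller $n$ makes each iteration cheaper, but it can increase the number of iterations or put the target accuracy out of reach. An energy-efficient design therefore depends on a basic question. How many gradient computations does accuracy $\epsilon$ require at precision $n$, if the devices round in the best possible way?

Kim, Saad, Mozaffari, and Debbah [1] studied this tradeoff for stochastic rounding. Their convergence bound contains a nonvanishing term of order $d4^{-n}$. From this bound, they obtained a minimum precision $\frac12\log_2(d/\epsilon)+O(1)$ and a Pareto boundary between energy and communication rounds. The work in [2] carried the framework over to split learning. In centralized training, the authors in [3] bounded the error floor of training with full-precision accumulators, the work in [4] gave dimension-free bounds, and the work in [5] lowered the floor by averaging. Beyond quadratic losses, the floors in [1], [3]–[5] are powers of the grid spacing.

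More recently, the work in [6] derived scaling laws for stochastic rounding, and the authors in [7] gave conditions under which a stochastically rounded ReLU network is exact in expectation. The work in [8] reduced the bias caused by quantized data through polynomial approximation, which changes the gradient computation itself. Matching upper and lower bounds are known for quantized *gradients* [9]. However, none of these works identifies the optimal number of iterations as a function of the precision of the *weights*. We are not aware of an earlier result that does so for logistic regression.

Our construction draws on several known ideas. Adding noise and extrapolating to zero noise is used in statistics [10] and in quantum error mitigation [11], where signed sampling and Chebyshev nodes also appear [12]. The use of band-limited kernels to make rounding errors independent of the input belongs to classical quantization theory [13], and Gaussian windows are standard in sampling series [14]. The closest mathematical results are [15] and [16]. Becker et al. [15] interpolate polynomials from product grids with signed weights whose total size is independent of the dimension, but exponential in the degree. Beurling's sampling theorem [16] gives bounded weights, but only on grids whose spacing shrinks as $1/\sqrt d$. We need the optimal size of the weights on coarser grids as well.

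The main result of this paper is a characterization, up to constants in the exponent, of the Pareto boundary between precision and computation. It has three parts.

- We construct a signed rounding rule whose bias is exponentially small, uniformly in the dimension, and we bound the variance that it adds.
- We derive the convergence rate of the resulting FL algorithm in terms of the number of local iterations, the number of selected devices, and both precision levels.
- We prove a matching lower bound for every dimension. The hard instances are logistic regression problems with features of norm at most one.

Section II describes the model, and Section III states the results. Section IV discusses their design consequences, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

A base station (BS) serves $N$ devices. Device $k$ has a convex data loss $f_k$ and a weight $p_k\ge0$, where $\sum_kp_k=1$. The losses may differ across devices. The goal is to minimize
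$$F(w)=\frac\mu2\|w\|^2+f(w),\qquad f=\sum_{k=1}^Np_kf_k,\tag{1}$$
over $\mathcal W=[-\frac12,\frac12]^d$. We write $w^*$ for the minimizer and $\Pi$ for clipping to $\mathcal W$. Vector norms without a subscript are Euclidean.

### A. Quantized Weights

We use the fixed-point format of [1]. Its spacing is $\kappa=2^{1-n}$, and its grid is
$$\mathcal G_n=\{-1,-1+\kappa,\dots,1-\kappa\}^d.$$
The margin between $\mathcal W$ and the range of the grid amounts to one guard bit.

A *pass* of device $k$ at a point $q\in\mathcal G_n$ returns a stochastic gradient $g_k(q)$. Conditionally on the past,
$$\mathbb E\,g_k(q)=\nabla f_k(q),\qquad \mathbb E\|g_k(q)\|^2\le G^2.\tag{2}$$
As in the convergence analysis of [1], the weights are the only quantized quantity in a pass, and accuracy is measured at the full-precision model.

A *signed rounding* of $w\in\mathcal W$ is a random pair $(q,s)\in\mathcal G_n\times\mathbb R$. It produces the gradient estimate $s\,g_k(q)$. Stochastic rounding is the case in which $s=1$ and each coordinate moves to an adjacent grid value without bias.

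### B. FL Model

Let $K$ be the number of selected devices, $I$ the number of local iterations, $T$ the number of rounds, and $m\ge2$ the transmission precision. To transmit a nonzero update $\Delta$, a device sends $\|\Delta\|$ and the $m$-bit stochastic rounding of $\Delta/(2\|\Delta\|)$. Each rounded coordinate has variance at most $4^{-m}$. Hence, the reconstruction $\widehat\Delta$ satisfies
$$\mathbb E\widehat\Delta=\Delta,\qquad \mathbb E\|\widehat\Delta\|^2\le(1+d4^{1-m})\|\Delta\|^2.\tag{3}$$

**Algorithm 1 (FL with signed rounding).** Set $w_0=0$. For $t=0,\dots,T-1$:

1. The BS draws $K$ devices independently from $(p_k)$ and sends them $w_t$. Repeated draws are run independently.
2. Each selected device $k$ sets $y_0=w_t$. For $\tau=0,\dots,I-1$, it draws a signed rounding $(q_\tau,s_\tau)$ of $\Pi y_\tau$ and sets
$$y_{\tau+1}=y_\tau-(\gamma_t/I)\,s_\tau\,g_k(q_\tau).$$
3. Each selected device transmits $\Delta=y_I-w_t$.
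4. The BS sets $w_{t+1}=\Pi\big((1-\mu\gamma_t)w_t+\frac1K\sum\widehat\Delta\big)$.

### C. Computing Model

In the chip model used in [1], the computing energy is the number of passes multiplied by an increasing function of $n$. In particular, an $n$-bit multiply-accumulate operation costs a multiple of $n^\alpha$, where $1<\alpha<2$. Algorithm 1 makes $KIT$ passes, and the factor $s_\tau$ is absorbed into the step size. As in that model, drawing the rounded weights is not charged.

## III. Precision and Computation Efficient FL

We now minimize the number of passes over all algorithms. Consider logistic regression, in which
$$f(w)=\mathbb E\ln\big(1+e^{-y\langle x,w\rangle}\big),\qquad \|x\|\le1,\quad y\in\{\pm1\}.\tag{4}$$
An algorithm knows $\mu,n,d,\epsilon$ and learns about $f$ only through passes. It may choose its grid points adaptively and at random, and all its other computations are unrestricted.

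Let $\mathcal P(n,d,\epsilon)$ be the smallest budget of passes with which some algorithm outputs $\widehat w\in\mathcal W$ satisfying
$$\mathbb EF(\widehat w)-F(w^*)\le\epsilon$$
for every data distribution in (4) and all stochastic gradients satisfying (2) with $G^2=2$. We define $\mathcal P$ for one device. A lower bound on $\mathcal P$ also applies to the total number of passes in FL, since all devices may hold the same distribution.

**Theorem 1.** *Fix $\mu\in(0,1]$. There are $c,C,\epsilon_0>0$, depending only on $\mu$, such that the following holds for all $n,d\ge1$ and $\epsilon\le\epsilon_0$. Put*
$$\ell=\ln(1/\epsilon),\qquad W=2^{-n}\ell\sqrt{\min\{d,\ell\}}.$$

*(a) If $2^n\le c\ell$, then $\mathcal P(n,d,\epsilon)=\infty$.*

*(b) For every $n$, we have $\mathcal P(n,d,\epsilon)\ge c\,\epsilon^{-1}e^{cW}$.*

*(c) If $2^n\ge C\ell$, then $\mathcal P(n,d,\epsilon)\le C\epsilon^{-1}e^{CW}$, and Algorithm 1 attains this bound.*

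The next two subsections prove (c), and the third treats (a) and (b).

### A. Signed Rounding

It is convenient to rescale the grid to $\mathbb Z^d$. Let $\nu\ge1$ be an integer. We call a random pair $(Z,s)\in\mathbb Z^d\times\mathbb R$ a *rule of order $\nu$ and width $M$* at $u\in\mathbb R^d$ if, for all $\theta\in\mathbb R^d$,
$$\|Z-u\|_\infty\le M,\qquad \mathbb E\langle\theta,Z-u\rangle^2\le M^2\|\theta\|^2,\tag{5}$$
$$\big|\mathbb E\big[s\,e^{\mathrm i\langle\theta,Z-u\rangle}\big]-1\big|\le e^{M\|\theta\|-\nu}.\tag{6}$$
Thus, at low frequencies, the rule acts almost exactly as evaluation at $u$. The size of $s$ measures its cost in variance.

**Lemma 1.** *There is an absolute constant $C_1$ such that, for all $d,u,\nu$ and $M\ge C_1\nu$, a rule of order $\nu$ and width $M$ exists with*
$$|s|\le\cosh(C_1\nu^{3/2}/M).$$
*The law of $Z-u$ is a mixture of product laws whose factors have mean zero and variance at most $M^2/\nu$.*

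*Proof.* See Appendix A. ∎

The rule draws one noise level for the whole model and rounds the coordinates independently at that level. The scalar $s$ extrapolates to zero noise. Heavy-tailed noise allows the smallest level to be an absolute constant, while a Gaussian window keeps the result within the available range.

For small $d$, the cost can be reduced further by the following sampling inequality. Let $\mathcal B_\sigma$ be the space of bounded continuous functions on $\mathbb R^d$ whose Fourier transform is supported in $\{\|\theta\|\le\sigma\}$.

**Lemma 2.** *If $0<\sigma\le1/(4C_1)$, then every $\varphi\in\mathcal B_\sigma$ satisfies*
$$\sup_{\mathbb R^d}|\varphi|\le2e^{32C_1\sigma\sqrt d}\,\sup_{\mathbb Z^d}|\varphi|.$$

*Proof.* See Appendix B. ∎

Beurling's theorem [16] gives the constant $1/\cos(\sigma\sqrt d/2)$ when $\sigma\sqrt d<\pi$. Lemma 2 has no restriction on $d$. Its exponent has the correct order, as shown by $\varphi(y)=\cos\big(\sigma\sqrt{\|y-\frac12\mathbf1\|^2-d/4}\big)$. Together, the two lemmas give the rule that we use.

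**Theorem 2.** *Let $C_0=600C_1$. For all $d,u,\nu$ and $M\ge C_0\nu$, a rule of order $\nu$ and width $M$ exists with*
$$|s|\le\Lambda:=2\exp\Big(\frac{C_0\,\nu\sqrt{\min\{d,\nu\}}}{M}\Big).\tag{7}$$

*Proof.* For $d\ge\nu$, use Lemma 1. For $d<\nu$, put $\sigma=6e\nu/M$. Consider the real functions in $\mathcal B_\sigma$ that vanish at infinity. By Lemma 2, evaluation at $u$ is a functional of norm at most $\Lambda$ on their restrictions to $\mathbb Z^d$. The Hahn–Banach theorem gives real numbers $a_z$ such that, for all these functions,
$$\varphi(u)=\sum_za_z\varphi(z),\qquad \sum_z|a_z|\le\Lambda.$$

Let $\operatorname{sinc}x=(\sin x)/x$ and $\chi(y)=\operatorname{sinc}(e\|y\|/M)^{3\nu}$. By the Paley–Wiener–Schwartz theorem, $\chi\in\mathcal B_{\sigma/2}$. Taking real and imaginary parts, we obtain
$$\sum_za_z\chi(z-u)e^{\mathrm i\langle\theta,z-u\rangle}=1\qquad\text{for }\|\theta\|\le\sigma/2.$$
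Set $b_z=a_z\chi(z-u)$ if $\|z-u\|\le M$, and $b_z=0$ otherwise. Draw $Z=z$ with probability $|b_z|/\|b\|_1$, and let $s=\|b\|_1\operatorname{sign}b_Z$. Then (5) and (7) hold.

Since $\Lambda\le2e^\nu$, the discarded terms have total size at most $\Lambda e^{-3\nu}\le e^{-\nu}$. This proves (6) for $\|\theta\|\le\sigma/2$. For larger $\theta$, the right side of (6) exceeds $e^{7\nu}>1+\Lambda$. The requirements on $(u,b)$ are closed and have compact sections, so $b$ can be chosen measurably in $u$. ∎

### B. Convergence Rate

We analyze Algorithm 1 for a class of losses that contains (4).

**Assumption 1.** Each function $f_k+\frac\mu2\|\cdot\|^2$ is $L$-smooth, and $f_k(w)=\mathbb E_\xi\,\phi_\xi(X_\xi w)$, where the law of the sample $\xi$ may depend on $k$. Moreover:

- $X_\xi\in\mathbb R^{r\times d}$ has operator norm at most $R$, where $R\ge1$.
- $\phi_\xi$ is convex, and $\nabla\phi_\xi$ extends holomorphically to a neighborhood of $\{z\in\mathbb C^r:\|\operatorname{Im}z\|_\infty\le1\}$, with norm at most $B$ on that set.
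- The constant in (2) is chosen so that $G\ge BR$.

Logistic regression (4) has $r=R=B=1$ and $L=\mu+\frac14$. A softmax classifier with $r$ classes and features of norm at most $R$ has $B=3$. Indeed, $|\sum_je^{z_j}|\ge\cos(1)\sum_j|e^{z_j}|$ on the set above.

Fix an order $\nu$ and a precision $n$ such that
$$\nu\ge2r\ln(3r),\qquad M:=2^{n-3}/R\ge2rC_0\nu.\tag{8}$$
To round $w\in\mathcal W$, apply Theorem 2 at $u=w/\kappa$ and set $q=\kappa Z$. Since $\kappa M=1/(4R)$, we have $\|q\|_\infty\le\frac34$, so $q\in\mathcal G_n$.

**Lemma 3.** *Under Assumption 1 and (8), every $w\in\mathcal W$ satisfies*
$$\big\|\mathbb E[s\,g_k(q)]-\nabla f_k(w)\big\|\le b:=2rBR\,e^{-\nu/(2r)}.$$

*Proof.* Fix $\xi$ and a unit vector $a\in\mathbb R^r$. Put $Y=X_\xi(q-w)$ and $h(z)=\langle a,\nabla\phi_\xi(X_\xi w+z)\rangle$. By (5) and (6),
$$\mathbb E\|Y\|^2\le r/16,\qquad \big|\mathbb E[se^{\mathrm i\langle\omega,Y\rangle}]-1\big|\le e^{\|\omega\|/4-\nu}.$$
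Let $\eta=e^{-\nu/r}\le\frac14$ and $h_\eta(z)=h(z)e^{-\eta\sum_jz_j^2}$. Shifting each contour of integration by $\pm\mathrm i$ bounds the Fourier transform of $h_\eta$ by $Be^{\eta r}(\pi/\eta)^{r/2}e^{-\|\omega\|_1}$. Fourier inversion then gives
$$\big|\mathbb E[sh_\eta(Y)]-h(0)\big|\le B\Big(\frac{4e^\eta}{3\sqrt\pi}\Big)^r\eta^{-r/2}e^{-\nu}\le Be^{-\nu/2}.$$
Also, $|\mathbb E[s(h-h_\eta)(Y)]|\le\Lambda B\eta r/16$, and (8) implies $\Lambda\le2e^{\nu/(2r)}$. The two errors sum to at most $2rBe^{-\nu/(2r)}$. Taking the supremum over $a$, applying $X_\xi^{\mathsf T}$, and averaging over $\xi$ proves the claim. ∎

**Theorem 3.** *Suppose that Assumption 1 and (8) hold. Let $t_0=8L/\mu$ and $\gamma_t=4/(\mu(t+t_0))$. Let $\bar w_T$ be the average of the iterates $w_{t+1}$, $0\le t<T$, with weights proportional to $t+t_0-1$. Then*
$$\mathbb EF(\bar w_T)-F(w^*)\le\frac{8\Sigma}{\mu T}+\frac{160L^2\Lambda^2G^2\ln(1+T)}{\mu^3T^2}+\frac{4b^2}\mu,\tag{9}$$
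*where*
$$\Sigma=\frac{(1+d4^{1-m})G^2}{K}\Big(2+\frac\Lambda{\sqrt I}\Big)^2.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 1(c).* Take $K=I=1$, $m\ge2$ with $4^{m-1}\ge d$, and $\nu=\lceil\ln(32/(\mu\epsilon))\rceil=O(\ell)$. Condition (8) holds when $2^n\ge C\ell$. The last term in (9) is at most $\epsilon/2$, and the first two are $O(\Lambda^2/T)$. By (7), $\Lambda\le2e^{O(W)}$. ∎

### C. Lower Bound

For a finite signed measure $\lambda$ on the unit ball, let $\|\lambda\|$ be its total variation, and define
$$\Phi_\lambda(w)=\int x\tanh\big(\langle x,w\rangle/2\big)\,d\lambda(x).$$
A small multiple of $\Phi_\lambda$ is the difference of two logistic gradients. If it is much smaller on the grid than at some point off the grid, then passes reveal little about the minimizer. The following lemma makes this precise by the standard two-point method [17].

**Lemma 4.** *Let $L=\mu+\frac14$ and $\delta=8L\sqrt{\epsilon/\mu}$. Suppose that $\|\lambda\|\le\mu/(32\delta)$, that $\|\Phi_\lambda(w^\circ)\|=1$ at a point with $\|w^\circ\|\le\frac1{16}$, and that $\|\Phi_\lambda\|\le\beta$ on $\mathcal G_n$. Then*
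$$\mathcal P(n,d,\epsilon)\ge\frac{\mu}{32L^2\beta^2\epsilon},$$
*where the right side is infinite if $\beta=0$.*

*Proof.* Write $\lambda=\lambda^+-\lambda^-$. Define a data distribution $P_0$ as follows. It gives mass $2\delta\lambda^-$ to features with uniformly random labels, mass $\frac12$ to a sample $(x_0,+1)$, and its remaining mass to $x=0$. Its objective satisfies
$$\nabla F_0(w^\circ)=\mu w^\circ+\delta\Phi_{\lambda^-}(w^\circ)-\frac{x_0}{2(1+e^{\langle x_0,w^\circ\rangle})}.$$
The sum of the first two terms has norm at most $3/32$. As $x_0$ moves in the direction of that sum from the origin to the unit sphere, the norm of the last term moves continuously from $0$ to more than $1/5$. Hence, we can choose $x_0$ so that $w^\circ$ minimizes $F_0$.

Define $P_1$ with the same $x_0$ and with $\lambda^+$ in place of $\lambda^-$. Then $\nabla F_1-\nabla F_0=\delta\Phi_\lambda$. The distance between the two unconstrained minimizers lies between $\delta/L$ and $\delta/\mu$. Since $\|\lambda\|\ge1$, we have $\delta/\mu\le1/32$, so both minimizers lie in $\mathcal W$.

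At $q$, let a pass return the exact data gradient plus a standard Gaussian multiple of a unit vector parallel to $\Phi_\lambda(q)$. Any fixed unit vector can be used when $\Phi_\lambda(q)=0$. Then (2) holds with $G^2=2$. By the chain rule, the relative entropy between the two transcripts of $P$ passes is at most $P\delta^2\beta^2/2$.

By strong convexity and Markov's inequality, an $\epsilon$-accurate algorithm lands at distance less than $\delta/(2L)$ from the correct minimizer with probability at least $7/8$. The two transcripts therefore have total variation distance at least $3/4$. Pinsker's inequality gives $P\delta^2\beta^2/2\ge1$. ∎

To construct such measures, we approximate analytic functions by logistic gradients.

**Lemma 5.** *For every $A\ge1$ there is a constant $C_A$ with the following property. Let $D\ge1$, and let $\psi$ be an odd entire function that is real on $\mathbb R$ and satisfies*
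$$|\psi(\zeta)|\le e^{AD(1+|\zeta|^2)}\quad(\zeta\in\mathbb C),\qquad|\psi(y)|\le e^{AD-Dy^2/2}\quad(y\in\mathbb R).\tag{10}$$
*Then there is a finitely supported signed measure $\lambda$ on $(0,1]$ with $\|\lambda\|\le e^{C_AD}$ and $|\Phi_\lambda(y)-\psi(y)|\le\frac12$ for $|y|\le D$.*

*Proof.* See Appendix D. ∎

Parts (a) and (b) of Theorem 1 follow from Lemmas 4 and 5, as shown in Appendix E. The factor $\sqrt d$ arises because the center of a grid cell is at distance $2^{-n}\sqrt d$ from the grid.

## IV. Design Insights and Analysis

Define the critical precision
$$n^\star=\log_2\ell+\tfrac12\log_2\min\{d,\ell\},$$
so that $W=2^{n^\star-n}$. Table I restates Theorem 1 in these terms.

**Table I: The Pareto boundary between precision and computation.**

| Precision | Least number of passes |
|---|---|
| $n\le\log_2\ell-O(1)$ | infinite |
| $\log_2\ell+O(1)\le n\le n^\star$ | $\epsilon^{-1}\exp\big(\Theta(2^{n^\star-n})+O(1)\big)$ |
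| $n\ge n^\star+O(1)$ | $\Theta(\epsilon^{-1})$ |

*Model size.* The precision at which accuracy $\epsilon$ becomes attainable is $\log_2\ell+O(1)$ for every $d$. The model size only affects the precision at which training becomes efficient. The gap between these two levels is $\frac12\log_2\min\{d,\ell\}+O(1)$ bits. Inside the gap, the overhead is doubly exponential in the number of missing bits.

*Energy.* Every feasible precision satisfies $n\ge\log_2\ell-O(1)$, whereas $n^\star\le\frac32\log_2\ell$. Lowering $n$ below $n^\star$ therefore saves at most a constant factor in $n^\alpha$. It follows that
$$\min_n\ n^\alpha\,\mathcal P(n,d,\epsilon)=\Theta\big(\epsilon^{-1}(\log\ell)^\alpha\big),$$
and that every minimizing precision is at least $n^\star-O(1)$.

*Communication.* The overhead can be paid locally. Fix the constants in Assumption 1, and take $\nu=\Theta(\ell)$ so that $4b^2/\mu\le\epsilon/2$. With $I=\lceil\Lambda^2\rceil$ and $4^{m-1}\ge d$, (9) gives accuracy $\epsilon$ after
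$$T=O\Big(\frac1{K\epsilon}+\Lambda\sqrt{\ell/\epsilon}\Big)$$
rounds. Since $\Lambda=e^{O(\sqrt\ell)}$ under (8), the second term is of lower order for fixed $K$.

*Negative steps.* Property (6) requires signs. Suppose that $s\ge0$, $d=1$, and $u=\frac12$. Applying (6) at $\theta=0$ and $\theta=1/M$ gives $1-e^{1-\nu}\le(1+e^{-\nu})\cos(1/(2M))$. Hence, $M$ must be exponential in $\nu$.

*Scope.* The results concern orders of growth. The constants are large and have not been optimized, and we report no simulations. The upper bound uses the structure in Assumption 1, so it does not cover all smooth strongly convex losses or deep networks. The lower bound uses additive gradient noise, which (2) permits. It does not apply to methods that process samples or logits directly, such as [8].

## V. Conclusion

In this paper, we have determined how the number of stochastic gradients needed for regularized logistic regression depends jointly on the weight precision, the dimension, and the accuracy. We have constructed a signed rounding rule, derived the convergence rate of FL with this rule, and proved a matching lower bound for all algorithms in the stochastic gradient model. The constants in the exponent, and the behavior within $O(1)$ bits of the feasibility threshold, remain open.

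## Appendix

Auxiliary symbols are local to each subsection. We write $\mathsf T_j$ for the Chebyshev polynomial of degree $j$.

### A. Proof of Lemma 1

We first treat one coordinate. After an integer shift, we may assume that $u\in[0,1)$. For a summable sequence $p$ on $\mathbb Z$, write $\widehat p(\theta)=\sum_zp(z)e^{\mathrm i\theta(z-u)}$.

*Step 1: A family of noise levels.* Fix a real even Schwartz function $V$ whose Fourier transform equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Put $V_u(z)=V(z-u)$. Poisson summation gives $\widehat V_u(\theta)=1$ for $|\theta|\le2$. In particular, $\sum_zV_u(z)=1$.

Let $J(z)$ be proportional to $(1+\varepsilon|z|)^{-4}$, normalized by $\sum_zz^2J(z)=1$. The ratio $J(z-j)/J(z)$ lies between $(1+\varepsilon|j|)^{-4}$ and $(1+\varepsilon|j|)^4$. Therefore,
$$\Big|\frac{(V_u*J)(z)}{J(z)}-1\Big|\le\sum_j|V_u(j)|\big((1+\varepsilon|j|)^4-1\big)\le\frac12$$
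for a small absolute constant $\varepsilon$, which we now fix. Since $V$ is Schwartz, there is an absolute $v_0\ge1$ with $|V_u|\le v_0J/2$ for all $u\in[0,1)$. For $v\ge v_0$, define
$$p_v=e^{-v\|J\|_1}\sum_{j\ge0}\frac{v^j}{j!}\,V_u*J^{*j}.$$
The first two terms have a nonnegative sum, and every later term is nonnegative. Moreover,
$$\widehat p_v(\theta)=e^{-va(\theta)}\quad(|\theta|\le2),\qquad a(\theta)=\sum_zJ(z)(1-\cos z\theta).\tag{11}$$
Thus, $p_v$ is a probability law with mean $u$ and variance $v$. On the whole line, $0\le a(\theta)\le\theta^2/2$, $|a'(\theta)|\le|\theta|$, and $|a''(\theta)|\le1$. The function $e^{-va}$ is the characteristic function of a symmetric compound Poisson variable $Y_v$ of variance $v$.

*Step 2: A Gaussian window.* Set
$$C_1=300\sqrt{v_0},\qquad S=\frac{M^2}{100\nu},\qquad v_1=\frac S{100}.$$
The condition $M\ge C_1\nu$ gives $S\ge100\nu$ and $v_1\ge9v_0$. Let $g\sim\mathcal N(0,1/S)$. For complex $v$ with $|v|\le S/8$, define
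$$h_v(\theta)=\mathbb E\,e^{-va(\theta+g)},\qquad \chi_v(\theta)=h_v(\theta)/h_v(0).$$
Both are holomorphic in $v$, because $|h_v(0)-1|\le\mathbb Ee^{Sg^2/16}-1<\frac12$. They are even in $\theta$, and $\chi_0=1$. Using $1+x\le2e^{x/2}$, we obtain
$$|h_v''(\theta)|\le\mathbb E\big[(|v|+|v|^2(\theta+g)^2)e^{|v|(\theta+g)^2/2}\big]\le2|v|\,\mathbb Ee^{|v|(\theta+g)^2}\le\frac S2e^{S\theta^2/4}.$$
Taylor's formula in $\theta$ now gives
$$|\chi_v(\theta)|\le1+\frac{S\theta^2}2e^{S\theta^2/4}\le e^{S\theta^2}\qquad(|v|\le S/8).\tag{12}$$
For real $v\ge0$, we also have $h_v(\theta)=\mathbb E[e^{\mathrm i\theta Y_v}e^{-Y_v^2/(2S)}]$. In this case, $|\chi_v|\le1$ and $|\chi_v''(0)|\le2v$.

*Step 3: Truncation.* For $v\in[v_0,v_1]$, let
$$p^\circ_v(z)=p_v(z)\,e^{-(z-u)^2/(2S)}\,\mathbf1\{|z-u|\le M\}.$$
Without the indicator, its transform would be $\mathbb E\,\widehat p_v(\theta+g)$. For $j=0,1,2$, the $j$th derivatives of $\widehat p_v$ and $e^{-va}$ agree on $[-2,2]$ and are bounded everywhere by $v^{j/2}\le M^j$. Also, $\Pr(|g|>1)\le2e^{-S/2}$. Hence, for $|\theta|\le1$,
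$$\big|\partial_\theta^j(\widehat p^{\,\circ}_v-h_v)\big|\le\big(4e^{-S/2}+e^{-M^2/(2S)}\big)M^j\le\delta M^j,\qquad\delta:=5e^{-50\nu}.$$

In particular, the first moment of $p_v^\circ$ about $u$ has size at most $\delta M$. Cancel it by adding mass at most $2\delta$ at an integer whose distance from $u$ lies in $[M/2,M]$. The total mass is then within $3\delta$ of $h_v(0)$, and the second derivative of the transform is within $3\delta M^2$ of $h_v''$.

Normalize to obtain a probability law $\pi_{v,u}$ with mean $u$, supported in $[u-M,u+M]$. Since $h_v(0)\ge\frac12$, we have $|\widehat\pi_{v,u}''-\chi_v''|\le12\delta M^2$ on $[-1,1]$. The two functions and their first derivatives agree at zero, so
$$|\widehat\pi_{v,u}(\theta)-\chi_v(\theta)|\le6\delta M^2\theta^2\qquad(|\theta|\le1).\tag{13}$$
The variance of $\pi_{v,u}$ is at most $2v_1+12\delta M^2\le M^2/\nu$.

*Step 4: Extrapolation.* Let $t_0,\dots,t_\nu$ be the extremal points of $\mathsf T_\nu$, mapped affinely from $[-1,1]$ to $[v_0,v_1]$. Put $c_i=\prod_{j\ne i}t_j/(t_j-t_i)$. Then $\sum_ic_iP(t_i)=P(0)$ for every polynomial $P$ of degree at most $\nu$. The signs of the $c_i$ alternate. Applying this identity to the mapped Chebyshev polynomial gives
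$$\Lambda_1:=\sum_i|c_i|=\mathsf T_\nu\Big(\frac{v_1+v_0}{v_1-v_0}\Big)=\cosh\Big(2\nu\operatorname{artanh}\sqrt{v_0/v_1}\Big)\le\cosh\frac{C_1\nu^{3/2}}M\le e^\nu.$$

Now let $u\in\mathbb R^d$. Draw an index $i$ with probability $|c_i|/\Lambda_1$, set $s=\Lambda_1\operatorname{sign}c_i$, and draw the coordinates $Z_j\sim\pi_{t_i,u_j}$ independently. This gives (5) and the stated mixture property.

It remains to prove (6). If $M\|\theta\|>3\nu$, its left side is at most $1+e^\nu\le e^{2\nu}$, which suffices. Otherwise, $\|\theta\|\le1$. Put $\Xi(v)=\prod_j\chi_v(\theta_j)$. Then $\Xi(0)=1$, and (12) bounds $\Xi$ by $e^{S\|\theta\|^2}\le e^{0.09\nu}$ on the disk $|v|\le S/8$. Since $v_1/(S/8)=0.08$, Cauchy's estimates show that the Taylor polynomial of $\Xi$ of degree $\nu$ has error at most $0.1\,(0.08e^{0.09})^\nu$ on $[0,v_1]$.

At each node, all factors $\widehat\pi_{t_i,u_j}(\theta_j)$ and $\chi_{t_i}(\theta_j)$ have modulus at most one. By (13), the two products differ by at most $6\delta M^2\|\theta\|^2\le54\delta\nu^2$. The left side of (6) is therefore at most
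$$e^\nu\big(0.1\,(0.08e^{0.09})^\nu+270\nu^2e^{-50\nu}\big)\le e^{-\nu}.\qquad∎$$

### B. Proof of Lemma 2

Assume that $\sup|\varphi|=1$, and fix $u\in\mathbb R^d$. Apply Lemma 1 with $\nu=64d$ and $M=\nu/(4\sigma)$, and put $\rho=\sqrt d/\sigma$. Then
$$|s|\le\Lambda_2:=e^{32C_1\sigma\sqrt d}\le e^{8\sqrt d}.$$
The coordinate variances are at most $4\rho^2$, and the error in (6) is at most $e^{-32d}$ for $\|\theta\|\le2\sigma$.

The probability density $\frac3{8\pi}\operatorname{sinc}^4(y/4)$ has mean zero, variance $12$, and spectrum in $[-1,1]$. Let $\Gamma$ be the product of $d$ copies of this density, each dilated by $\rho$ and normalized. Then $\Gamma\in\mathcal B_\sigma$. Define
$$\varphi_x(y)=\varphi(y)\Gamma(y-x),\qquad E(x)=\big|\varphi_x(u)-\mathbb E[s\varphi_x(Z)]\big|.$$
Since $\varphi=\int\varphi_x\,dx$, we have
$$|\varphi(u)|\le\Lambda_2\sup_{\mathbb Z^d}|\varphi|+\int E(x)\,dx.\tag{14}$$

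The Fourier transform of $\varphi_x$ is bounded by one and supported in the ball of radius $2\sigma$. This ball has volume at most $(2\sigma\sqrt{2\pi e/d})^d$. By Fourier inversion,
$$E(x)\le e^{-32d}(2/\rho)^d.$$

We also have $E(x)\le\Gamma(u-x)+\Lambda_2\mathbb E\Gamma(Z-x)$. Let $\omega(x)=\prod_j(1+(x_j-u_j)^2/\rho^2)$. The mixture property in Lemma 1 gives $\int E\omega\le(1+\Lambda_2)17^d$, while $\int\omega^{-1}=(\pi\rho)^d$. By the Cauchy–Schwarz inequality,
$$\Big(\int E\Big)^2\le\sup E\cdot\int E\omega\cdot\int\omega^{-1}\le e^{-32d}(34\pi)^d(1+e^{8\sqrt d})\le\frac14.$$
Taking the supremum over $u$ in (14) completes the proof. ∎

### C. Proof of Theorem 3

Write the update of the BS as $w_{t+1}=\Pi(w_t-\gamma_t(\nabla F(w_t)+e_t))$, where
$$e_t=-\frac1{K\gamma_t}\sum\widehat\Delta-\nabla f(w_t).$$
We first bound $e_t$ conditionally on $w_t$. For every selected device,
$$\mathbb E\|\Pi y_\tau-w_t\|\le\mathbb E\|y_\tau-w_t\|\le\gamma_t\Lambda G.$$
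Lemma 3 and smoothness therefore give $\|\mathbb Ee_t\|\le\rho_t:=b+L\gamma_t\Lambda G$.

By (8), $b\le G$, and by Assumption 1, $\|\nabla f_k\|\le G$. Thus, each $s_\tau g_k(q_\tau)$ is the sum of a conditional mean of norm at most $2G$ and a martingale difference of second moment at most $\Lambda^2G^2$. Minkowski's inequality yields
$$\mathbb E\|\Delta/\gamma_t\|^2\le G^2(2+\Lambda/\sqrt I)^2.$$
The $K$ received updates are conditionally independent and identically distributed. Together with (3), this gives $\mathbb E\|e_t\|^2\le\Sigma+\rho_t^2$.

Let $D_t=\|w_t-w^*\|^2$ and $z_t=w_{t+1}-w_t$. Smoothness and strong convexity imply
$$F(w_{t+1})-F(w^*)\le\langle\nabla F(w_t),w_{t+1}-w^*\rangle-\frac\mu2D_t+\frac L2\|z_t\|^2.$$
The projection satisfies
$$\langle\nabla F(w_t)+e_t,w_{t+1}-w^*\rangle\le\frac{D_t-D_{t+1}-\|z_t\|^2}{2\gamma_t}.$$
We combine these with $\gamma_t\le1/(2L)$ and the two bounds
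$$-\langle e_t,z_t\rangle\le\gamma_t\|e_t\|^2+\frac{\|z_t\|^2}{4\gamma_t},\qquad-\langle\mathbb E[e_t\mid w_t],w_t-w^*\rangle\le\frac\mu4D_t+\frac{\rho_t^2}\mu.$$
Taking full expectations and using $\gamma_t\le1/\mu$, we obtain
$$\mathbb EF(w_{t+1})-F(w^*)\le\frac\mu8\big[(t+t_0-2)\mathbb ED_t-(t+t_0)\mathbb ED_{t+1}\big]+\gamma_t\Sigma+\frac{4b^2+4L^2\Lambda^2G^2\gamma_t^2}\mu.$$

Following the weighted averaging of [18], multiply by $a_t=t+t_0-1$ and sum over $t<T$. The bracketed terms telescope to at most $\mu t_0^2D_0/8$. The weights satisfy
$$\sum a_t\ge\frac{T^2}2,\qquad\sum a_t\gamma_t\le\frac{4T}\mu,\qquad\sum a_t\gamma_t^2\le\frac{16\ln(1+T)}{\mu^2}.$$
Finally, $0\in\mathcal W$ gives $\langle\mu w^*+\nabla f(w^*),w^*\rangle\le0$, so $D_0\le G^2/\mu^2$. Jensen's inequality now gives
$$\mathbb EF(\bar w_T)-F(w^*)\le\frac{8\Sigma}{\mu T}+\frac{L^2G^2\big(16+128\Lambda^2\ln(1+T)\big)}{\mu^3T^2}+\frac{4b^2}\mu,$$
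which implies (9). ∎

### D. Proof of Lemma 5

*Step 1: Rational approximation.* Choose $y_0,y_1>0$ and $a$ by $y_0^2=2A+8$, $a=100y_0^2$, and $y_1^2=200a$. Then $|\psi(y)|\le e^{-4}$ for real $|y|\ge y_0$. Put
$$U=e^{AD(1+4y_1^2)},\qquad h=\lceil\log_2(20U)\rceil=O_A(D).$$
Let $P$ be the Taylor polynomial of $\psi$ of degree at most $h$. Cauchy's estimates on $|\zeta|=2y_1$ give
$$|P(\zeta)-\psi(\zeta)|\le U2^{-h}\le\tfrac1{20}\quad(|\zeta|\le y_1),\qquad|P(\zeta)|\le2U\max\{1,|\zeta|/y_1\}^h\quad(\zeta\in\mathbb C).$$

For $1\le i\le h$, let $a_i=a(1+i/h)$, and define
$$\chi(y)=\frac{\sum_{\mathcal S\subseteq\{1,\dots,h\},\ |\mathcal S|<h/2}\ y^{2|\mathcal S|}\prod_{i\notin\mathcal S}a_i}{\prod_i(a_i+y^2)}.$$
For real $y$, this is the probability that fewer than half of $h$ independent events, of probabilities $y^2/(a_i+y^2)$, occur. A union bound gives
$$1-\chi(y)\le5^{-h}\quad(|y|\le y_0),\qquad\chi(y)\le5^{-h}(y_1/|y|)^h\quad(|y|\ge y_1).$$
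For $|y|\le y_1$, it follows that $|P\chi-\psi|\le\frac1{20}+\max\{U5^{-h},e^{-4}\}$. For $|y|\ge y_1$, we have $|P\chi-\psi|\le2U5^{-h}+e^{-4}$. Hence, $|P\chi-\psi|\le\frac14$ on $\mathbb R$.

The function $P\chi$ is odd, and its numerator has degree less than $2h$. Its partial fraction expansion is therefore
$$P(y)\chi(y)=\sum_{i=1}^hb_i\,\frac{4y}{y^2+a_i},\qquad b_i\in\mathbb R.$$
At each pole, the numerator has modulus at most $2U(4a)^h$. Moreover,
$$\prod_{j\ne i}|a_j-a_i|=(a/h)^{h-1}(i-1)!\,(h-i)!\ge a^{h-1}(2e)^{-h}.$$
Consequently, $\|b\|_1\le haU(8e)^h=e^{O_A(D)}$.

*Step 2: Möbius inversion.* We use the classical expansion
$$\tanh\frac v2=\sum_{j\ge1,\ j\text{ odd}}\frac{4v}{v^2+j^2\pi^2}.$$
Let $\mathfrak m$ be the Möbius function, and put $\rho_{ij}=\pi/(j\sqrt{a_i})\le1/j$. Then
$$\frac{4y}{y^2+a_i}=\sum_{j\ge1,\ j\text{ odd}}\mathfrak m(j)\,\rho_{ij}\tanh(\rho_{ij}y/2).\tag{15}$$
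To verify this, insert the expansion into the right side. The double series converges absolutely, and $\sum_{j\mid l}\mathfrak m(j)=0$ for $l>1$ leaves only its first term.

For $|y|\le D$, the terms of (15) with $j>J$ have total size at most $D/(2J)$. Choose $J=1+\lceil2D\|b\|_1\rceil$, and let $\lambda$ put mass $b_i\mathfrak m(j)$ at $\rho_{ij}$ for all $i$ and all odd $j\le J$. The additional error is at most $\frac14$, and $\|\lambda\|\le J\|b\|_1=e^{O_A(D)}$. ∎

### E. Proof of Theorem 1(a) and (b)

An instance of lower dimension can be embedded in dimension $d$ by appending zeros to the features and to $w^\circ$. We do so without further comment.

*Part (a).* Work in one dimension. Put $D=2^{n+3}$ and $y_j=j/D$ for $1\le j\le D$. Given $v\in[-1,1]^D$, let $P$ be the odd polynomial of degree at most $2D$ with $P(y_j)=v_je^{Dy_j^2}$. The Lagrange polynomial of the node $j/D$ in the set $\{0,\pm y_1,\dots,\pm y_D\}$ is bounded by
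$$\frac{D^{2D}(1+|\zeta|)^{2D}}{(D+j)!\,(D-j)!}\le e^{2D(1+|\zeta|)}.$$
Hence, $\psi(\zeta)=P(\zeta)e^{-D\zeta^2}$ satisfies (10) with $A=7$. Lemma 5 gives a measure of total variation $e^{O(D)}$ for which $|\Phi_\lambda(y_j)-v_j|\le\frac12$ for all $j$.

Apply the same statement to twice the residual, and repeat. Summing the resulting geometric series gives a measure of total variation $e^{O(D)}$ that interpolates $v$ exactly.

Take $v=(1,0,\dots,0)$ and $w^\circ=1/D$. Then $\Phi_\lambda(w^\circ)=1$. Since $\Phi_\lambda$ is odd and $\kappa=16/D$, it vanishes on $\mathcal G_n$. If $2^n\le c\ell$ with $c$ small, and $\epsilon$ is small, then $\|\lambda\|\le\epsilon^{-1/4}\le\mu/(32\delta)$. Lemma 4 applies with $\beta=0$.

*Part (b).* By (a), we may assume that $2^n>c\ell$. First, take $w^\circ=\frac1{16}$ and a single mass $1/\tanh(1/32)$ at $x=1$. Lemma 4 gives
$$\mathcal P(n,d,\epsilon)=\Omega(1/\epsilon).\tag{16}$$

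Next, let $D=\lfloor c_1\ell\rfloor$, where $c_1\in(0,1)$ is a small absolute constant. Work in dimension $d'$, the largest odd integer not exceeding $\min\{d,D\}$. Put
$$z=2^{-n}\mathbf1,\qquad s_0=\|z\|^2=4^{-n}d',\qquad W'=D\sqrt{s_0}.$$
For small $\epsilon$, we have $W'=\Theta(W)$ and $\|z\|\le\frac1{16}$. By (16), we may assume that $W'$ exceeds a large absolute constant. Every grid point satisfies $\|q\pm z\|^2\ge s_0$.

*Step 1: A function that is nearly hidden by the grid.* Define
$$H(v)=e^{-D\|v\|^2}\,\mathsf T_D\big(e^{s_0-\|v\|^2}\big),\qquad\Psi(w)=H(w-z)+H(w+z).$$
We have $|H(v)|\le1$ when $\|v\|^2\ge s_0$. Since $e^{s_0}\ge\cosh\sqrt{2s_0}$, we also have $H(0)\ge\frac12e^{W'}$. Thus, $\Psi(z)-\Psi(0)\ge\frac12e^{W'}-3$. By the mean value theorem, some $w^\circ$ on the segment from $0$ to $z$ satisfies
$$\|\nabla\Psi(w^\circ)\|\ge\frac D{W'}\Big(\frac12e^{W'}-3\Big).\tag{17}$$

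Now let $s=\|v\|^2\ge s_0$ and $y=e^{s_0-s}$. Differentiation gives
$$\|\nabla H(v)\|\le2\sqrt s\,e^{-Ds}\big(D+y|\mathsf T_D'(y)|\big).$$
The first term contributes at most $D$. If $s\le2s_0$, the bound $|\mathsf T_D'|\le D^2$ shows that the second contributes at most $3DW'$. If $s\ge2s_0$, then
$$y|\mathsf T_D'(y)|\le\frac{Dy}{\sqrt{1-y^2}}=\frac D{\sqrt{e^{2(s-s_0)}-1}}\le\frac D{\sqrt s},$$
so the second contributes at most $2D$. Therefore,
$$\|\nabla\Psi(q)\|\le6D(1+W')\qquad(q\in\mathcal G_n).\tag{18}$$

*Step 2: Decomposition into ridge functions.* Expanding $\mathsf T_D$ gives $H(v)=\sum_{j=D}^{2D}b_je^{-j\|v\|^2}$, where
$$\sum_j|b_j|\le(1+\sqrt2)^De^{Ds_0}\le e^D.$$
Write $d'=2h+1$. Let $x$ be uniform on the unit sphere of $\mathbb R^{d'}$, and let $g$ be a standard scalar Gaussian. The polar decomposition of a Gaussian vector gives
$$e^{-j\|v\|^2}=\mathbb E_x\,\varphi\big(\sqrt j\,\langle x,v\rangle\big),\qquad
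\varphi(\zeta)=\frac{\mathbb E[g^{2h}e^{\mathrm i\sqrt2g\zeta}]}{\mathbb Eg^{2h}}=e^{-\zeta^2}\,\frac{\mathbb E(g+\mathrm i\sqrt2\zeta)^{2h}}{\mathbb Eg^{2h}}.$$
For $h\ge1$, we have $\mathbb Eg^{2h}\ge(h/e)^h$. Minkowski's inequality then bounds the last quotient by $e^{4\sqrt{d'}|\zeta|}$, and this bound also holds for $h=0$. Thus, the even entire function $\Theta(\zeta)=\sum_jb_j\varphi(\sqrt j\,\zeta)$ satisfies
$$|\Theta(\zeta)|\le\exp\Big(D\big[1+6|\zeta|-(\operatorname{Re}\zeta)^2+2(\operatorname{Im}\zeta)^2\big]\Big).$$
Since $H(v)=\mathbb E_x\Theta(\langle x,v\rangle)$, we obtain
$$\nabla\Psi(w)=\mathbb E_x\big[x\,\psi_x(\langle x,w\rangle)\big],\qquad\psi_x(y)=\Theta'(y-\langle x,z\rangle)+\Theta'(y+\langle x,z\rangle).\tag{19}$$
Each $\psi_x$ is odd. By Cauchy's estimates on unit disks, it satisfies (10) with an absolute constant $A$.

*Step 3: Realization by logistic gradients.* We need (19) only on the finite set $\mathcal G_n\cup\{w^\circ\}$. By Carathéodory's theorem, the average over $x$ can be replaced there by a finite convex combination. On this set, $|\langle x,w\rangle|\le\sqrt{d'}\le D$.

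Apply Lemma 5 to each $\psi_x$ in the combination, and map the resulting measure to the unit ball by $\rho\mapsto\rho x$. The same convex combination of these measures is a measure $\lambda$ with
$$\|\lambda\|\le e^{O(D)},\qquad\|\Phi_\lambda-\nabla\Psi\|\le\tfrac12\quad\text{on }\mathcal G_n\cup\{w^\circ\}.$$
Since $W'$ is large, (17) and (18) give
$$\|\Phi_\lambda(w^\circ)\|\ge\frac{De^{W'}}{4W'}\ge1,\qquad\max_{q\in\mathcal G_n}\|\Phi_\lambda(q)\|\le7D(1+W').$$

Divide $\lambda$ by $\|\Phi_\lambda(w^\circ)\|$. For small $c_1$ and $\epsilon$, its total variation is at most $\epsilon^{-1/4}\le\mu/(32\delta)$. Lemma 4 applies with
$$\beta=28W'(1+W')e^{-W'}\le e^{-W'/2},$$
and yields $\mathcal P(n,d,\epsilon)\ge\mu e^{W'}/(32L^2\epsilon)$. As $W'=\Theta(W)$, this proves (b) after decreasing $c$. ∎

## References

[1] M. Kim, W. Saad, M. Mozaffari, and M. Debbah, "Green, quantized federated learning over wireless networks: An energy-efficient design," arXiv:2207.09387, 2022.

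[2] I. Roth and L. Lampe, "GQ-FSL: Green quantized federated split learning framework for wireless edge networks," arXiv:2607.29659, 2026.

[3] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," in *Proc. NeurIPS*, 2017.

[4] Z. Li and C. De Sa, "Dimension-free bounds for low-precision training," in *Proc. NeurIPS*, 2019.

[5] G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, and C. De Sa, "SWALP: Stochastic weight averaging in low-precision training," in *Proc. ICML*, 2019.

[6] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," arXiv:2610.41074, 2026.

[7] T. Beuzeville, J. Latz, and D. J. Higham, "Large scale, low precision neural networks can be exact in expectation," arXiv:2612.34793, 2026.

[8] H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, and C. Zhang, "The ZipML framework for training models with end-to-end low precision: The cans, the cannots, and a little bit of deep learning," arXiv:1611.05402, 2016.

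[9] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," arXiv:2001.09032, 2020.

[10] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[11] K. Temme, S. Bravyi, and J. M. Gambetta, "Error mitigation for short-depth quantum circuits," *Phys. Rev. Lett.*, vol. 119, 2017.

[12] P. Mohammadipour and X. Li, "Direct analysis of zero-noise extrapolation: Polynomial methods, error bounds, and simultaneous physical-algorithmic error mitigation," arXiv:2502.20673, 2025.

[13] B. Widrow, I. Kollár, and M.-C. Liu, "Statistical theory of quantization," *IEEE Trans. Instrum. Meas.*, vol. 45, 1996.

[14] L. Qian, "On the regularized Whittaker–Kotel'nikov–Shannon sampling formula," *Proc. Amer. Math. Soc.*, vol. 131, 2003.

[15] L. Becker, O. Klein, J. Slote, A. Volberg, and H. Zhang, "Dimension-free discretizations of the uniform norm by small product sets," arXiv:2310.07926, 2023.

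[16] A. Olevskii and A. Ulanovskii, "On Beurling's sampling theorem in $\mathbb R^n$," arXiv:1106.0576, 2011.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.
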